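# The Best Constant in the Relaxation Gap for Integral Functionals. Limits of the Nonconvex Subdifferential Sum Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a proper lower semicontinuous function, bounded below on bounded sets, on a space $L^p$ ($1\le p<\infty$) over an atomless probability space. We show that a modulus of quadratic growth $\kappa(h)$ is the best constant in an estimate of the gap between $\inf(h+k)$ and $\inf(h+\operatorname{co}k)$, where $k$ ranges over the integral functionals with affinely minorized integrand. For convex and norm-continuous $h$, the López–Volle formula for $\partial(h+k)$ holds for all these $k$ if and only if $\kappa(h)=0$. We compute $\kappa$ for the bounded, nonnegative, translation invariant quadratic forms on the circle. We also construct a convex function on $L^2$ with $\kappa=0$ which is continuous for the norm and for no strictly weaker vector topology.

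*Keywords:* Relaxation gap, integral functional, subdifferential sum rule, Legendre-Fenchel conjugate, narrow operator

*2020 Mathematics Subject Classification:* Primary 49J45, 49J52; Secondary 90C48, 46E30

## 1. Introduction

Let $(\Omega,\Sigma,\mu)$ be an atomless probability space, let $X=L^p(\mu;\mathbb R^m)$ with $1\le p<\infty$, and let $Y$ be the dual Lebesgue space. Given a function $h$ on $X$ and a possibly nonconvex integral functional $k(u)=\int W(\omega,u(\omega))\,d\mu$, we compare

$$(\mathcal P):\quad\text{minimize } h(u)+k(u)\ \text{ s.t. } u\in X$$

with the problem in which only $k$ is convexified,

$$(\mathcal P'):\quad\text{minimize } h(u)+\operatorname{co}k(u)\ \text{ s.t. } u\in X.$$

López and Volle [8, Theorem 4.5] obtained the rule

$$\partial(h+k)(v)=\bigcap_{\substack{\varepsilon>0\\ u\in\operatorname{dom}h\cap\operatorname{dom}k}}\operatorname{cl}\left(\partial_\varepsilon h(v)+\partial_\varepsilon k(v)+\{u-v\}^-\right)\tag{1}$$

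for a convex $h$ and a nonconvex $k$ whose domains meet. They require a topology, compatible with the duality, in which $h$ is continuous and the lower semicontinuous hull of $k$ is the proper function $k^{**}$. Integral functionals satisfy the second requirement in the weak topology [6]. A weakly continuous convex function, however, depends on only finitely many linear forms.

We determine how far the assumption on $h$ can be relaxed for this class of $k$. The answer is governed by one number $\kappa(h)\in[0,+\infty]$, introduced in Definition 2.1.

Theorem 3.3 treats any proper lower semicontinuous $h$ that is bounded below on bounded sets. It identifies $\kappa(h)$ as the best constant in the gap between $(\mathcal P)$ and $(\mathcal P')$. For convex norm-continuous $h$, Theorem 4.1 shows that $\kappa(h)$ is also the least quadratic correction that restores a sum rule. For the same $h$, Theorem 4.4 shows that (1) holds for all $k$ exactly when $\kappa(h)=0$, and otherwise fails even for a finite continuous integrand. Theorem 5.1 computes $\kappa$ for Fourier multipliers. Theorem 5.3 gives a function $h$ for which (1) is always valid, although no choice of topology makes [8, Theorem 4.5] applicable to it with a nonconvex lower semicontinuous $k$.

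For a given pair of functions, the identity $(h+k)^{**}=h^{**}+k^{**}$ and its relation to subdifferential calculus are studied in [4] and [5]. Our condition involves $h$ alone. Gap estimates of Shapley–Folkman type [1] concern finitely many coupling terms, whereas $h$ may have infinitely many. The closest results in infinite dimensions come from the theory of narrow operators [9, 12, 13]. They correspond to $\kappa(h)=0$ for $h=\|T\cdot\|^2$ with $T$ linear (Remark 5.2). The function in Theorem 5.3 is not a continuous function of any narrow operator.

## 2. Notation and preliminary facts

We write $\|\cdot\|$ for the norms of $X$ and $Y$, and $\langle u,y\rangle=\int u\cdot y\,d\mu$. The $L^2$ norm, possibly infinite, is $\|\cdot\|_2$, and $0\cdot(+\infty)=0$. Continuity and lower semicontinuity (lsc) refer to the norm. Closures in $Y$ are weak\*.

The proper lsc convex functions form the class $\Gamma(X)$. As in [8], a continuous function may take the value $+\infty$. For a function $F$, we denote by $\overline F^{\,w}$ its weakly lsc hull, and

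$$\operatorname{co}F(u)=\inf\Big\{\sum_{i=1}^N\lambda_iF(a_i):\ N\ge1,\ \lambda_i>0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ia_i=u\Big\}.$$

If $F$ has a continuous affine minorant, then $F^{**}$ is the lsc hull of $\operatorname{co}F$. When $F(v)\in\mathbb R$, we put

$$\partial_\varepsilon F(v)=\{y\in Y: F\ge F(v)+\langle\cdot-v,y\rangle-\varepsilon\}.$$

Otherwise $\partial_\varepsilon F(v)=\emptyset$. Also $\partial F=\partial_0F$ and $\{u\}^-=\{y:\langle u,y\rangle\le0\}$.

We use the Moreau–Rockafellar theorem: $\partial(F+G)=\partial F+\partial G$ for proper convex $F,G$ when $F$ is finite and continuous at a point of $\operatorname{dom}G$. See [16] for these facts.

We also use **Stegall's principle** ([15], [11, Section 5]). Let $F$ be proper and lsc on a reflexive Banach space, with $F\ge\alpha\|\cdot\|-\alpha'$ for some $\alpha>0$ and $\alpha'\in\mathbb R$. Then there are continuous linear forms $z$ of arbitrarily small norm such that $F+z$ attains its minimum.

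The class $\mathcal I$ consists of the functionals

$$k(u)=\int W(\omega,u(\omega))\,d\mu,\qquad k\not\equiv+\infty,$$

where $W:\Omega\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is jointly measurable and $W(\omega,\xi)\ge\xi\cdot y_0(\omega)-b_0(\omega)$ for some $y_0\in Y$ and $b_0\in L^1$.

The class $\mathcal H$ consists of the proper lsc functions on $X$ that are bounded below on bounded sets. It contains $\Gamma(X)$.

**Definition 2.1.** A number $c>0$ is a *growth rate* of $h\in\mathcal H$ if there exist $u\in\operatorname{dom}h$, a nonzero $e\in L^\infty(\mu;\mathbb R^m)$ and $g\in L^1(\mu)$ such that

$$h(u+\varphi e)\ \ge\ h(u)+\int g\varphi\,d\mu+c\|\varphi e\|_2^2\quad\text{for all measurable }\varphi:\Omega\to[-1,1].\tag{2}$$

We denote by $\kappa(h)$ the supremum of the growth rates, with $\kappa(h)=0$ if there are none.

Finally, if $u=\sum_i\lambda_ia_i$ is a convex combination in $X$, the pointwise variance identity gives

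$$\sum_i\lambda_i\|a_i-u\|_2^2\le\sum_i\lambda_i\|a_i-b\|_2^2\quad\text{for every } b\in X.\tag{3}$$

## 3. The best constant in the gap between $(\mathcal P)$ and $(\mathcal P')$

Theorem 3.3 rests on two lemmas. The first replaces a convex combination by a function pieced together from its terms. The second supplies the matching lower bound.

**Lemma 3.1.** *Let $h\in\mathcal H$ and $\kappa(h)\le c<+\infty$. Let $u=\sum_{i=1}^N\lambda_ia_i$ be a convex combination in $X$ with all $\lambda_i>0$, and let $w_1,\dots,w_N\in L^1$. Assume that*

$$\beta:=h(u)+\sum_i\lambda_i\Big(\int w_i\,d\mu+c\|a_i-u\|_2^2\Big)<+\infty .$$

*Then, for every weak neighborhood $U$ of $u$ and every $\eta>0$, there is a measurable partition $A_1,\dots,A_N$ of $\Omega$ such that $v=\sum_i\mathbf 1_{A_i}a_i$ belongs to $U$ and*

$$h(v)+\sum_i\int_{A_i}w_i\,d\mu\le\beta+\eta .$$

**Proof.** *Step 1. An auxiliary problem.* Let $\Delta$ be the simplex of probability vectors in $\mathbb R^N$. The set

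$$C=\{\theta\in L^2(\mu;\mathbb R^N):\ \theta(\omega)\in\Delta\ \text{a.e.}\}$$

is closed and lies in the unit ball. For $\theta\in C$ put $S\theta=\sum_i\theta_ia_i$ and

$$Q(\theta)=\int\sum_i\theta_iw_i\,d\mu+c\int\Big(\sum_i\theta_i|a_i-u|^2-|S\theta-u|^2\Big)d\mu .$$

The second integral is omitted if $c=0$. If $c>0$ it is finite, because $\beta<+\infty$ forces $a_i-u\in L^2$. Its integrand vanishes wherever $\theta(\omega)$ is a vertex of $\Delta$.

The maps $S:C\to X$ and $Q:C\to\mathbb R$ are bounded, and they are continuous by dominated convergence. Hence $E=h\circ S+Q$ is lsc and bounded below on $C$. At the constant function $\lambda$ we have $E(\lambda)=\beta$.

Choose $y_1,\dots,y_J\in Y$ such that $P(v):=\sum_j\langle v-u,y_j\rangle^2<1$ implies $v\in U$. Fix $\varepsilon=\eta/3$ and $M>\beta+\eta-\inf_CE$. Stegall's principle in $L^2(\mu;\mathbb R^N)$ yields $z$ with $\|z\|_2\le\varepsilon$ such that

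$$G(\theta)=E(\theta)+MP(S\theta)-\varepsilon\|\theta\|_2^2+\int z\cdot\theta\,d\mu$$

attains its minimum over $C$.

From now on $\theta$ is a minimizer and $v=S\theta$. Since $G(\theta)\le G(\lambda)\le\beta+\varepsilon$, we get

$$E(\theta)+MP(v)\le\beta+\eta.\tag{4}$$

Thus $v\in\operatorname{dom}h$. By the choice of $M$, also $P(v)<1$, so $v\in U$.

*Step 2. The point $\theta(\omega)$ is a vertex for almost every $\omega$.* Suppose not. Then there are indices $i\ne l$, numbers $\delta,K>0$ and a set $A$ of positive measure on which

$$\theta_i\ge\delta,\qquad\theta_l\ge\delta,\qquad|a_i-a_l|\le K,\qquad|y_j|\le K\quad(1\le j\le J).$$

As $\mu$ is atomless, we may shrink $A$ so that $MJK^4\mu(A)\le\varepsilon$.

Put $e=\delta(a_i-a_l)\mathbf 1_A$. For measurable $\varphi:\Omega\to[-1,1]$, define $\theta^\varphi\in C$ by adding $\delta\varphi\mathbf 1_A$ to $\theta_i$ and subtracting it from $\theta_l$. Then $S\theta^\varphi=v+\varphi e$, and

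$$\begin{aligned}
Q(\theta^\varphi)-Q(\theta)&=\ell_1(\varphi)-c\|\varphi e\|_2^2,\\
P(v+\varphi e)-P(v)&=\ell_2(\varphi)+\sum_j\langle\varphi e,y_j\rangle^2,\\
\|\theta^\varphi\|_2^2-\|\theta\|_2^2&=\ell_3(\varphi)+2\delta^2\int_A\varphi^2d\mu .
\end{aligned}$$

Each $\ell_r(\varphi)$ is the integral of $\varphi$ against a fixed integrable function, and so is $\int z\cdot(\theta^\varphi-\theta)\,d\mu$. By the Cauchy–Schwarz inequality,

$$M\sum_j\langle\varphi e,y_j\rangle^2\le MJ\delta^2K^4\mu(A)\int_A\varphi^2d\mu\le\varepsilon\delta^2\int_A\varphi^2d\mu .$$

Therefore $G(\theta^\varphi)\ge G(\theta)$ gives, for some $g\in L^1$ independent of $\varphi$,

$$h(v+\varphi e)\ge h(v)+\int g\varphi\,d\mu+c\|\varphi e\|_2^2+\varepsilon\delta^2\int_A\varphi^2d\mu .\tag{5}$$

Adding (5) for $\varphi=1$ and $\varphi=-1$ shows that $e\neq0$. Moreover $\|\varphi e\|_2^2\le\delta^2K^2\int_A\varphi^2d\mu$. So $c+\varepsilon/K^2$ is a growth rate of $h$, which contradicts $\kappa(h)\le c$.

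*Step 3. Conclusion.* By Step 2, $\theta_i=\mathbf 1_{A_i}$ for a measurable partition $(A_i)$. Then $E(\theta)=h(v)+\sum_i\int_{A_i}w_i\,d\mu$, and (4) is the required estimate. $\square$

**Lemma 3.2.** *Let $h\in\mathcal H$ satisfy (2) with data $u,e,g,c$. Then there is $k\in\mathcal I$ such that $u$ minimizes $h+k$,*

$$k(u)=0,\qquad k(u+e)+k(u-e)\le-2c\|e\|_2^2,\tag{6}$$

*and $\|a-u\|_2\le\|e\|_2$ for all $a\in\operatorname{dom}k$.*

**Proof.** With $\min\emptyset=+\infty$, set

$$W(\omega,\xi)=\min\big\{-tg(\omega)-ct^2|e(\omega)|^2:\ t\in\{-1,0,1\},\ \xi=u(\omega)+te(\omega)\big\}.$$

This integrand is measurable and bounded below by $-|g|-c|e|^2$. Every $a\in\operatorname{dom}k$ can be written $a=u+\varphi e$, with $\varphi:\Omega\to\{-1,0,1\}$ measurable and

$$k(a)=-\int g\varphi\,d\mu-c\|\varphi e\|_2^2.$$

This gives the bound on $\operatorname{dom}k$ and, by (2), the inequality $h+k\ge h(u)$. The choice $t=0$ gives $k(u)\le0$. Hence $k(u)=0$ and $u$ is a minimizer. The choices $t=\pm1$ give the inequality in (6). $\square$

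The main result needs no convexity of $h$.

**Theorem 3.3.** *For $h\in\mathcal H$ and $c\in[0,+\infty[$ the following statements are equivalent.*

(a) *$\kappa(h)\le c$.*

(b) *For every $k\in\mathcal I$ and every convex combination $u=\sum_i\lambda_ia_i$ of points of $\operatorname{dom}k$,*

$$\overline{h+k}^{\,w}(u)\le h(u)+\sum_i\lambda_i\big(k(a_i)+c\|a_i-u\|_2^2\big).\tag{7}$$

(c) *Whenever $k\in\mathcal I$, $b\in X$ and $R\in[0,+\infty[$ satisfy $\|a-b\|_2\le R$ for all $a\in\operatorname{dom}k$, one has*

$$\inf_X(h+k)\le\inf_X(h+\operatorname{co}k)+cR^2.\tag{8}$$

**Proof.** (a)$\Rightarrow$(b). We may assume that all $\lambda_i$ are positive and that the right-hand side of (7) is finite. Apply Lemma 3.1 with $w_i=W(\cdot,a_i(\cdot))\in L^1$. The resulting $v$ satisfies $k(v)=\sum_i\int_{A_i}w_i\,d\mu$. Thus $\inf_U(h+k)\le\beta+\eta$ for all $U$ and $\eta$, which is (7).

(b)$\Rightarrow$(c). By (7) and (3), every convex combination $u=\sum_i\lambda_ia_i$ of points of $\operatorname{dom}k$ satisfies

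$$\inf_X(h+k)\le h(u)+\sum_i\lambda_ik(a_i)+cR^2 .$$

Take the infimum over all such combinations.

(c)$\Rightarrow$(a). Let $c'$ be a growth rate, with data $u,e,g$, and take $k$ from Lemma 3.2. With $R=\|e\|_2>0$ we have

$$\inf_X(h+k)=h(u),\qquad\inf_X(h+\operatorname{co}k)\le h(u)-c'R^2 .$$

So (8) forces $c'\le c$. $\square$

**Corollary 3.4.** *A function $h\in\mathcal H$ satisfies $\overline{h+k}^{\,w}=\overline{h+\operatorname{co}k}^{\,w}$ for all $k\in\mathcal I$ if and only if $\kappa(h)=0$.*

**Proof.** For $c=0$, statement (b) reads $\overline{h+k}^{\,w}\le h+\operatorname{co}k$. Since $\operatorname{co}k\le k$, this is equivalent to the equality of the two hulls. $\square$

**Remark 3.5.** Reaching extreme points by means of a variance functional, or of a linear perturbation, is an idea from the Baire category approach to bang-bang problems [2, 3]. In Lemma 3.1 the variance is weighed against $h$, so that a minimizer which is not extreme produces a growth rate. A variance term like the one in (7) also appears in Kohn's relaxation of a quadratic double-well energy [7].

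## 4. Consequences for subdifferential calculus

For $c\in[0,+\infty[$ put

$$\partial^ck(u):=\partial\big(k+c\|\cdot-u\|_2^2\big)(u).$$

These sets increase with $c$, and $\partial^0k=\partial k$.

**Theorem 4.1.** *Let $h\in\Gamma(X)$ be continuous and let $c\in[0,+\infty[$. The inclusion*

$$\partial(h+k)(u)\subseteq\partial h(u)+\partial^ck(u)\tag{9}$$

*holds for all $k\in\mathcal I$ and $u\in X$ if and only if $c\ge\kappa(h)$.*

**Proof.** Let $c\ge\kappa(h)$ and $z\in\partial(h+k)(u)$. Put $k_c=k+c\|\cdot-u\|_2^2$. The function $(h+k)(u)+\langle\cdot-u,z\rangle$ is a weakly continuous minorant of $h+k$. By (7), and by (3) with center $b=u$,

$$(h+k)(u)+\langle\cdot-u,z\rangle\le\overline{h+k}^{\,w}\le h+\operatorname{co}k_c .$$

Since $\operatorname{co}k_c(u)\le k(u)$, it follows that $\operatorname{co}k_c(u)=k_c(u)$ and $z\in\partial(h+\operatorname{co}k_c)(u)$.

The function $\operatorname{co}k_c$ is proper and convex, and $h$ is finite and continuous at $u$. The Moreau–Rockafellar theorem gives $z\in\partial h(u)+\partial(\operatorname{co}k_c)(u)$. The last set is contained in $\partial k_c(u)$, because $\operatorname{co}k_c\le k_c$ with equality at $u$. This proves (9).

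If $c<\kappa(h)$, apply Lemma 3.2 to a growth rate $c'>c$. Then $0\in\partial(h+k)(u)$. By (6), $k_c(u+e)+k_c(u-e)<2k_c(u)$, so $\partial^ck(u)=\emptyset$ and (9) fails. $\square$

**Remark 4.2.** Suppose that $W$ is a normal integrand. By the interchange of minimization and integration [14, Theorem 14.60], $y\in\partial^ck(u)$ implies that $u(\omega)$ minimizes

$$\xi\mapsto W(\omega,\xi)-\xi\cdot y(\omega)+c|\xi-u(\omega)|^2$$

for almost every $\omega$. So (9) with $c=0$ is a Pontryagin principle for $(\mathcal P)$.

We now return to (1), and denote its right-hand side by $D(v)$.

**Lemma 4.3.** *Let $h\in\Gamma(X)$ and $k\in\mathcal I$ have intersecting domains. If $z\in D(v)$, then*

$$(h+k)(v)+\langle u-v,z\rangle\le h(u)+k^{**}(u)\quad\text{for all }u\in\operatorname{dom}h\cap\operatorname{dom}k.\tag{10}$$

*Moreover, $\partial h(v)+\partial k(v)\subseteq D(v)\subseteq\partial(h+k)(v)$.*

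**Proof.** If $D(v)\neq\emptyset$, then $h(v)$ and $k(v)$ are finite. Continuous affine minorants of $k$ also minorize $k^{**}$. Hence each element of $\partial_\varepsilon h(v)+\partial_\varepsilon k(v)+\{u-v\}^-$ satisfies the inequality in (10) up to $2\varepsilon$. This persists under weak\* closure, and letting $\varepsilon\downarrow0$ gives (10). The first inclusion is immediate. The second follows from (10) and $k^{**}\le k$. $\square$

**Theorem 4.4.** *For a continuous $h\in\Gamma(X)$ the following statements are equivalent.*

(i) *$\kappa(h)=0$.*

(ii) *$(h+k)^{**}=h+k^{**}$ for all $k\in\mathcal I$.*

(iii) *$\partial(h+k)=\partial h+\partial k$ on $X$ for all $k\in\mathcal I$.*

(iv) *Formula (1) holds on $X$ for all $k\in\mathcal I$ with $\operatorname{dom}h\cap\operatorname{dom}k\ne\emptyset$.*

(v) *Formula (1) holds on $X$ for all finite continuous $k\in\mathcal I$ whose integrand is finite and continuous in $\xi$.*

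**Proof.** *Step 1. (i)$\Leftrightarrow$(ii).* The function $h+k^{**}$ is a weakly lsc minorant of $h+k$. Under (i), Corollary 3.4 therefore gives

$$h+k^{**}\le\overline{h+k}^{\,w}\le h+\operatorname{co}k .$$

For any $u$, choose $u_n\to u$ with $\operatorname{co}k(u_n)\to k^{**}(u)$. Since $h(u_n)\to h(u)$, we obtain $\overline{h+k}^{\,w}=h+k^{**}$. This function is in $\Gamma(X)$ or identically $+\infty$, so (ii) follows.

Conversely, (ii) gives $\inf(h+k)=\inf(h+k^{**})\le\inf(h+\operatorname{co}k)$. This is (8) with $c=0$.

*Step 2. (i)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v).* The inclusion $\partial h+\partial k\subseteq\partial(h+k)$ always holds, so the first implication is Theorem 4.1 with $c=0$. The second follows from Lemma 4.3, and the third is trivial.

*Step 3. (v)$\Rightarrow$(i).* Suppose that (2) holds with some $c>0$. We construct a counterexample to (v).

The function $h$ is Lipschitz, with some constant $L>0$, on an open ball centered at $u$. Replace $e$ and $g$ by $\mathbf 1_Be$ and $\mathbf 1_Bg$, where $B\subseteq\{e\neq0\}$ has small positive measure. This preserves (2) and puts all the points $u+\varphi e$ in that ball. At these points $h$ has subgradients of norm at most $L$, so

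$$h(v)\ge h(u+\varphi e)-L\|v-u-\varphi e\|\quad\text{for all }v\in X.\tag{11}$$

For $n>0$, consider the integrand

$$W(\omega,\xi)=\min_{t\in\{-1,0,1\}}\big\{n|\xi-u(\omega)-te(\omega)|^p-tg(\omega)-ct^2|e(\omega)|^2\big\}.$$

The corresponding $k\in\mathcal I$ is

$$k(v)=\min_\varphi\Big\{n\|v-u-\varphi e\|^p-\int g\varphi\,d\mu-c\|\varphi e\|_2^2\Big\},$$

where $\varphi:\Omega\to\{-1,0,1\}$ is measurable. In particular, $k$ is finite and Lipschitz on bounded sets. With $\gamma=c\|e\|_2^2>0$ we have

$$k(u)\le0,\qquad k^{**}(u)\le\tfrac12\big(k(u+e)+k(u-e)\big)\le-\gamma .$$

For each $v$ choose a minimizing $\varphi$ and put $s(v)=\|v-u-\varphi e\|$. By (2) and (11),

$$(h+k)(v)\ge h(u)+n\,s(v)^p-L\,s(v),\qquad\|v-u\|\le s(v)+\|e\|.\tag{12}$$

It suffices to find $n$, $v$ and $z\in\partial(h+k)(v)$ with

$$(h+k)(v)+\langle u-v,z\rangle>h(u)-\gamma.\tag{13}$$

Indeed, such a $z$ violates (10), so $z\notin D(v)$.

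*Case 1: $p=1$.* Take $n=L$. By (12), $h+k\ge h(u)\ge(h+k)(u)$. So $v=u$ and $z=0$ have the required properties.

*Case 2: $p>1$.* Choose $n$ so that $ns^p-(L+1)s\ge-\gamma/3$ for all $s\ge0$. By (12), the proper lsc function $h+k$ is bounded below by $\|\cdot\|$ minus a constant. Stegall's principle gives $z\in Y$ with $\|z\|\le\min\{1,\gamma/(3\|e\|)\}$ such that $h+k-\langle\cdot,z\rangle$ has a minimizer $v$. Then $z\in\partial(h+k)(v)$, and (12) yields

$$(h+k)(v)+\langle u-v,z\rangle\ge h(u)+n\,s(v)^p-(L+1)s(v)-\frac\gamma3\ge h(u)-\frac{2\gamma}3 .$$

This proves (13). $\square$

## 5. Two examples

In this section $X=L^2([0,1[;\mathbb R)$ with Lebesgue measure. We write $\widehat u(n)=\int_0^1u(\omega)\exp(-2\pi in\omega)\,d\omega$.

**Theorem 5.1.** *Let $\sigma:\mathbb Z\to[0,+\infty[$ be bounded and even, and let $h(u)=\sum_n\sigma(n)|\widehat u(n)|^2$. Then $\kappa(h)$ is the lower Banach mean of $\sigma$:*

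$$\kappa(h)=\sigma_*:=\sup_{N\ge1}s_N,\qquad s_N:=\inf_{n\in\mathbb Z}\frac1N\sum_{j=1}^N\sigma(n+j).$$

**Proof.** Extend $h$ to complex functions by the same formula, and put $M=\sup\sigma$. Since $\sigma$ is even, $h(f+if')=h(f)+h(f')$ for real $f,f'$.

*Step 1. $\kappa(h)\le\sigma_*$.* Suppose that (2) holds. Adding it for $\varphi$ and $-\varphi$ gives $h(\varphi e)\ge c\|\varphi e\|^2$. Use this with $\varphi=\cos2\pi n\omega$ and $\varphi=\sin2\pi n\omega$, and add:

$$c\|e\|^2\le\sum_j\sigma(n+j)|\widehat e(j)|^2\quad\text{for all }n\in\mathbb Z .$$

Average over a block of $N$ consecutive values of $n$ on which the mean of $\sigma$ is at most $\sigma_*+1/N$. Shifting the block by $j$ changes this mean by at most $M\min\{1,|j|/N\}$. Hence

$$c\|e\|^2\le\sum_j\Big(\sigma_*+\frac1N+M\min\Big\{1,\frac{|j|}N\Big\}\Big)|\widehat e(j)|^2 .$$

Letting $N\to\infty$, dominated convergence gives $c\le\sigma_*$.

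*Step 2. $\kappa(h)\ge\sigma_*$.* Fix $N$, and let $f\in X$ vanish outside $[0,\rho]$. For $1\le j\le N$ put $f_j(\omega)=\exp(2\pi ij\omega)f(\omega)$. Then $\|f_j-f\|\le2\pi N\rho\|f\|$, and so

$$|h(f_j)-h(f)|\le4\pi N\rho M\|f\|^2.$$

On the other hand,

$$\frac1N\sum_{j=1}^Nh(f_j)=\sum_n\Big(\frac1N\sum_{j=1}^N\sigma(n+j)\Big)|\widehat f(n)|^2\ge s_N\|f\|^2 .$$

Thus (2) holds with $u=0$, $g=0$, $e=\mathbf 1_{[0,\rho]}$ and $c=s_N-4\pi N\rho M$. Letting $\rho\downarrow0$ gives $\kappa(h)\ge s_N$. $\square$

This family shows the size of the improvement. The form $h$ is weakly continuous exactly when $\sigma$ has finite support, and weakly sequentially continuous exactly when $\sigma(n)\to0$. Formula (1) holds for all $k\in\mathcal I$ exactly when $\sigma_*=0$.

For instance, let $\sigma(n)=0$ if $4^j\le|n|\le4^j+j$ for some $j\ge1$, and $\sigma(n)=1$ otherwise. Then (1) always holds, although $\sigma=1$ on a set of density one.

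**Remark 5.2.** For a bounded operator $T$ on $X$, adding (2) for $\pm\varphi$ and using homogeneity and density gives

$$\kappa(\|T\cdot\|^2)=\sup_{\mu(A)>0}\ \inf\{\|Tf\|^2:\ f\in L^2(A),\ \|f\|=1\}.$$

The operator $T$ is called *narrow* [12] if every measurable $A$ carries functions $f$ with $f^2=\mathbf 1_A$, mean zero and $\|Tf\|$ arbitrarily small. Randrianantoanina [13, Theorem 2.1] proved that $T$ is narrow exactly when no restriction $T|_{L^2(A)}$ with $\mu(A)>0$ is bounded below, that is, when the number above is zero. Her theorem is the linear, qualitative predecessor of Theorem 3.3. The case $\sigma_*=0$ is also related to the indicator functions with sparse spectrum built in [10].

The second example goes beyond both linear operators and the choice of a topology.

**Theorem 5.3.** *Let $(\chi_n)$ be the orthonormal Haar basis of $X$, including the constant function, and let*

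$$h(u)=\sum_n\big(\max\{\langle u,\chi_n\rangle,0\}\big)^2 .$$

*Then $h$ is convex, finite and continuous, and $\kappa(h)=0$. Consequently $\partial(h+k)=\partial h+\partial k$ for every $k\in\mathcal I$. Nevertheless:*

(a) *every vector topology on $X$ for which $h$ is continuous contains the norm topology;*

(b) *if $h=\psi\circ T$, with $T$ a bounded linear operator into a normed space and $\psi$ continuous, then $T$ is bounded below, and hence is not narrow;*

(c) *the function $\check h(u)=h(-u)$ also has $\kappa(\check h)=0$, but $\kappa(h+\check h)=1$.*

**Proof.** The function $\sqrt h$ is the distance to the closed convex cone

$$K=\{f\in X:\langle f,\chi_n\rangle\le0\text{ for all }n\}.$$

So $h$ is convex and $\sqrt h$ is $1$-Lipschitz. Moreover $h(u+f)\le h(u)$ for all $u\in X$ and $f\in K$.

Suppose that (2) holds. Let $r_j$ be the Rademacher function equal to $1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{-j}$. Let $\mathbb E_j$ denote averaging over these intervals. Put

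$$\varphi_j=-r_j\operatorname{sign}e,\qquad f_j=-r_j\,\mathbb E_j|e| .$$

Each $f_j$ is a linear combination of Haar functions with nonpositive coefficients, so $f_j\in K$. Also

$$\|\varphi_je-f_j\|=\big\||e|-\mathbb E_j|e|\big\|\to0.$$

Therefore $\limsup_jh(u+\varphi_je)\le h(u)$.

Since $r_j\to0$ weak\* in $L^\infty$, we have $\int g\varphi_j\,d\mu\to0$, while $\|\varphi_je\|=\|e\|$. Passing to the limit in (2) gives $c\|e\|^2\le0$, a contradiction. Hence $\kappa(h)=0$, and Theorem 4.4 gives the sum rule.

By Parseval's identity,

$$h(u)+h(-u)=\|u\|^2.\tag{14}$$

If $h$ is continuous for a vector topology, then (14) shows that the unit ball is a neighborhood of $0$. This proves (a).

In (b), there is $\delta>0$ such that $\|Tu\|\le\delta$ implies $h(\pm u)\le1$, and then $\|u\|^2\le2$ by (14). So $T$ is bounded below.

In (c), the data $(u,e,g)$ satisfy (2) for $\check h$ exactly when $(-u,-e,g)$ do for $h$, so $\kappa(\check h)=0$. Finally, $\kappa(h+\check h)=1$ by (14) and Theorem 5.1 with $\sigma\equiv1$. $\square$

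**Remark 5.4.** By (a), the norm topology is the only compatible topology for which this $h$ is continuous. In that topology, an lsc function $k$ meets the hypothesis of [8, Theorem 4.5] only if it is convex. By (c) and Theorem 4.4, the finite continuous convex functions that satisfy (1) for all $k\in\mathcal I$ are not closed under addition. So no continuity requirement, for any topology on $X$, can characterize them.
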